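# The singular values of learned connectivity in nonlinear RNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a random recurrent neural network (RNN) on a simple task changes its connectivity by a matrix of approximately low rank. Schuessler et al. explained this for linear networks by expanding two singular values to third order in learning time. Here we treat the same task in tanh networks, for every initial connectivity strength at which the fixed point is stable. We prove that, in the limit of large networks, the $k$-th singular value of the learned change decays as $\exp(-k^{2/3+o(1)})$. The rank needed for accuracy $\varepsilon$ is therefore $(\log 1/\varepsilon)^{3/2+o(1)}$. We also determine the leading growth of every singular value and the acceleration of learning by initial connectivity. The results cover all of training for targets below a threshold independent of network size, and an initial time interval for all other targets.

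## 1 Introduction

When an RNN with random connectivity $W_0$ is trained on a low-dimensional task, the change $\Delta W=W-W_0$ tends to have only a few large singular values (SVs). Schuessler, Mastrogiuseppe, Dubreuil, Ostojic and Barak [1] observed this in tanh networks and explained it in a linear model. Their third-order expansion in learning time $\tau$ gives $s_1\propto\tau$ and $s_2\propto\tau^3$. It also shows that initial connectivity of strength $g<1$ shortens learning by the factor $(1-g^2)^2$.

Later theories treat linear networks [2–4], impose low rank from the start [5], or bound the rank of a gradient in terms of the network's activity [6, 7]. They do not determine how many SVs matter in the nonlinear network where the phenomenon was found.

Here we answer this question for the input-output task of [1]. We first show that the temporal hierarchy of SVs persists in tanh networks and continues to all orders. The expansion in learning time, however, has radius of convergence zero, so it cannot be summed to describe the trained network. We then control the learning dynamics without an expansion and obtain upper and lower bounds on the SVs with the same exponent.

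## 2 Training a nonlinear RNN on an input-output task

**RNN model.** The state $x\in\mathbb R^N$ starts at zero and is updated by
$$x\mapsto h+W\phi(x),\qquad \phi=\tanh .$$
This is the model of [1] with constant input and unit time step. It has the same fixed points as the continuous-time model. We write $\langle a,b\rangle=a^Tb/N$ and $a\otimes b=ab^T/N$. The readout is $z=\langle v,\phi(x)\rangle$, evaluated at the fixed point to which the state converges. In the notation of [1], $h=\sqrt N\,\mathbf m$ and $v=\sqrt N\,\mathbf w$.

**Training and initialization.** The entries of $h$ and $v$ are standard normal, those of $W_0$ are $\mathcal N(0,g^2/N)$, and all are independent. The matrix $W$ follows gradient flow in learning time $\tau$ on the loss $(\hat z-z)^2/2$, with target $\hat z\neq0$.

**The untrained network.** With $G$ standard normal, define $\sigma,q,d$ by
$$\sigma^2=1+g^2q,\qquad q=\mathbb E\,\phi(\sigma G)^2,\qquad d=\mathbb E\,\phi'(\sigma G)^2 .$$
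The solution is unique because $q/\sigma^2$ decreases in $\sigma$. We assume the usual stability condition $g^2d<1$ [8], which holds for all $g\le1$ and on an interval beyond. Put
$$\beta=\frac1{1-g^2d},\qquad \kappa=qd\beta .$$

## 3 Analytical results for the nonlinear system

**Gradient flow in effective time.** The fixed point and the backpropagated signal [9] satisfy
$$x=h+Wr,\quad r=\phi(x),\qquad b=v+W^Ty,\quad y=\phi'(x)\,b. \tag{1}$$
The gradient of $z$ is $F(W)=y\otimes r$. In the effective time $t=\int_0^\tau(\hat z-z)\,d\tau'$, learning becomes
$$\frac{dW}{dt}=y\otimes r,\qquad \frac{dz}{dt}=\|y\|^2\|r\|^2 . \tag{2}$$

**Theorem.** *Let $g\ge0$ and $g^2d<1$. There are constants $c,C,z_0>0$, depending only on $g$, with the following properties. Put $\tau_0=\infty$ if $|\hat z|\le z_0$, and $\tau_0=c/|\hat z|$ otherwise.*

*With probability tending to one as $N\to\infty$, the flow exists up to $\tau_0$ and its fixed point remains stable. The readout and the SVs of $\Delta W$ converge in probability, uniformly in $\tau\in[0,\tau_0]$, to deterministic limits $z(\tau)$ and $s_k(\tau)$. These limits satisfy:*

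*(a) The readout is $z(\tau)=\hat z\,\big[1-e^{-\kappa\tau(1+O(t))}\big]$.*

*(b) For every $k\geq 1$,*
$$s_k=c_k|t|^{2k-1}\big(1+O_k(t)\big),\qquad c^k\,k!\le c_k\le C^k\,k!,$$
*where $c_k$ is given by (4) below.*

*(c) For every $\tau\in(0,\tau_0]$, including the end of training when $\tau_0=\infty$,*
$$\exp\!\big(-k^{2/3}(\log k)^6\big)\;\le\; s_k(\tau)\;\le\; C\exp\!\big(-c\,k^{2/3}\big). \tag{3}$$
*The upper bound holds for all $k$, and the lower bound for all $k\ge k_0(g,t)$.*

The proof is given in the supplementary information.

**Learning without initial connectivity.** For $g=0$, the linear network learns a matrix of rank at most two [1]. In the tanh network, every limiting SV is positive at every positive time. The nonlinearity alone thus supplies infinitely many learning directions, a possibility raised in the discussion of [1].

**Acceleration by initial connectivity.** To leading order, learning takes time $1/\kappa$ and ends with $\|\Delta W\|=|\hat z|/\sqrt\kappa$. The Gaussian Poincaré inequality $q\le\sigma^2d$ gives $\beta\ge\sigma^2$. Both $q$ and $\sigma d$ increase with $\sigma$, so
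$$\kappa(g)\ge\sigma\,\kappa(0)>\kappa(0)\qquad\text{for }g>0 .$$
The rate $\kappa$ diverges as $g^2d\to1$.

**Higher-order terms.** Let $a_n$ be the distance of $r^{(n)}(0)/n!$ from the span of the lower $t$-derivatives of $r$ in the limit network of Section S1. Define $a_n'$ in the same way from $y$. Then
$$c_k=\frac{a_{k-1}\,a'_{k-1}}{(2k-1)\binom{2k-2}{k-1}^2},\qquad c_1=\sqrt\kappa . \tag{4}$$
As a check, insert the values for a linear network: $d=1$, $q=\beta$ and $a_1=a_1'=\beta^3$. They give $\kappa=\beta^2$, $c_1=\beta$ and $c_2=\beta^6/12$, as found in [1]. For tanh, the factorial growth in (b) comes with a divergent Taylor series for $W(\tau)$ in the limit network (Section S5).

**Functional rank.** Fix a sufficiently small $\varepsilon$. By (3), with probability tending to one, the number of SVs above $\varepsilon$ lies between
$$\frac{c\,(\log1/\varepsilon)^{3/2}}{(\log\log1/\varepsilon)^{9}}\qquad\text{and}\qquad C\,(\log1/\varepsilon)^{3/2}.$$
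By (S3) below, truncating $\Delta W$ at rank $R$ changes the limiting readout by at most $Ce^{-cR^{2/3}}$.

The exponent has an intuitive origin. Neurons with readout weight near $V$ make up a fraction of roughly $e^{-V^2/2}$ of the network, and they can switch sign within effective time $1/V$. Resolving such switches with $k$ modes leaves an error of about $e^{-ck/V}$. The two factors balance at $V\sim k^{1/3}$.

## 4 Discussion

**Summary of results.** The accelerated learning and the hierarchy of SVs found in [1] both hold in nonlinear networks, throughout the stable range of $g$. Beyond any finite order of that hierarchy, the spectrum follows a stretched exponential with exponent $2/3$. The lower bound holds for typical random networks at every stable $g$.

**Limitations.** We cover the whole training run only for $|\hat z|\le z_0(g)$, and we have not computed $z_0$. The limit $N\to\infty$ is taken before $k\to\infty$. A logarithmic gap remains in the exponent of (3). Tasks with several inputs or with temporal structure are not treated.

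**Relation to feed-forward networks and earlier methods.** Low-dimensional weight changes in nonlinear feed-forward networks are studied in [10], and spectral outliers after finitely many updates in [11]. We know of no earlier two-sided law of the form (3).

Our single-neuron equations are a form of dynamical mean-field theory [12]. We justify them through time discretization, as in [13], using tensor programs [14]. Operator descriptions of infinite-width limits appear in [15], and sub-Gaussian tails are used for well-posedness in [16]. We also borrow Gaussian conditioning [17], almost holomorphic extension [18], polynomial approximation of kernels [19], and the determinant expansion used for flat limits of kernels [20].

## Broader impact

This work is mathematical. It quantifies how far learned connectivity can be compressed in one model and introduces no algorithm or data set.

# Supplementary information

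Constants $c,C$ depend only on $g$ and may change between lines. We work in effective time $|t|\le T$, where $T=T(g)$ is small. Decreasing $T$ does not worsen any constant. Vectors carry the norm given by $\langle\cdot,\cdot\rangle$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_1$ is the trace norm. The measure $|A|$ of a set of neurons is its fraction of the network. We write "w.h.p." for "with probability tending to one".

## S1 The limit network

Let $\mathcal H$ be the $L^2$ space of independent standard normal variables $h,v,G_1,G_1',G_2,G_2',\dots$. Put $\langle a,a'\rangle=\mathbb E[aa']$ and $(a\otimes a')u=a\langle a',u\rangle$. Choose an orthonormal basis $(e_j)$ of $\mathcal H$ and define isometries $\xi e_j=G_j$ and $\zeta e_j=G_j'$. The *limit network* is (1) on $\mathcal H$, with
$$W_0=g(\xi+\zeta^T).$$
Let $f$ be a smooth function, with polynomially bounded derivatives, of $h$, $v$ and finitely many variables $\alpha_j=g\xi u_j$ and $\gamma_j=g\zeta u_j'$. Gaussian integration by parts gives
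$$W_0f=g\xi f+g^2\sum_j\mathbb E\Big[\frac{\partial f}{\partial\gamma_j}\Big]u_j',\qquad W_0^Tf=g\zeta f+g^2\sum_j\mathbb E\Big[\frac{\partial f}{\partial\alpha_j}\Big]u_j. \tag{S1}$$

We use two results from the literature.

**(A) Master theorem** [14, Theorem 2.10]. A *program* builds finitely many vectors from $h,v$ by multiplication with $W_0$ or $W_0^T$ and by polynomially bounded coordinatewise maps. Neuron averages of polynomially bounded functions of these vectors converge almost surely to the expectations computed by the rules (S1). Independent copies of $W_0$ are allowed, each with its own independent Gaussian fields.

**(B) Strong freeness** [21, Section 4.2]. Fix a self-adjoint polynomial in a GOE matrix and bounded deterministic matrices. Almost surely, its spectrum lies within $o(1)$ of the spectrum obtained by replacing the GOE matrix with a free semicircular element.

We apply (B) to the off-diagonal block of a GOE matrix of size $2N$, whose free counterpart is circular. Thus, let $\tilde W$ be distributed as $W_0$ and independent of a bounded diagonal matrix $D$. The norm of a fixed polynomial in $\tilde W,D$ exceeds by at most $o(1)$ its norm at $g(\xi_1+\xi_2^*),D$. Here $\xi_1,\xi_2$ are isometries with $\xi_i^*f(D)\xi_j=\delta_{ij}\operatorname{Tr}f(D)/N$.

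**The untrained fixed point.** Let $x^0=0$ and $x^{j+1}=h+W_0\phi(x^j)$. In $\mathcal H$, this reads $x^{j+1}=h+g\xi\phi(x^j)$. The iterates are therefore jointly Gaussian, with variances increasing to $\sigma^2$.

For centered jointly Gaussian $x,x'$ of variance $\sigma^2$, the Hermite expansion and the inequality $1-\varrho^n\le n(1-\varrho)$ give $\|\phi(x)-\phi(x')\|^2\le d\|x-x'\|^2$. Hence $\limsup_{i,j}\|x^i-x^j\|$ is at most $g\sqrt d$ times itself, and so it vanishes. The iterates converge to $x_*=h+g\xi\phi(x_*)$, which has law $\mathcal N(0,\sigma^2)$.

For any centered jointly Gaussian pair $(x,u)$, we also have
$$\|\phi'(x)u\|\le\|\phi'(x)\|\,\|u\|. \tag{S2}$$
To see this, regress $u$ on $x$ and use that $\phi'(x)^2$ decreases in $x^2$.

**Complex values.** We complexify $\mathcal H$, keeping the pairing and the transpose bilinear. Let $\chi$ be smooth and odd, with bounded derivatives, $|\chi|\le1/2$, $|\chi'|\le1$, and $\chi(u)=u$ for $|u|\le1/4$. In Sections S2–S4 we put
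$$\phi(x)=\tanh\big(\operatorname{Re}x+i\chi(\operatorname{Im}x)\big),\qquad \psi=1-\phi^2,$$
and use $y=\psi(x)b$ in (1). Then $|\phi|\le1$, and the real Jacobian satisfies $|\nabla\phi|\le|\psi|\le2$. On the real axis, nothing has changed.

## S2 Stability of the fixed point

Let $x_\circ=x_*$ in the limit network. At size $N$, let $x_\circ=x^p$ for a fixed $p$. Put $D=\phi'(x_\circ)$.

**Lemma 1.** *There are $\epsilon>0$ and $\theta<1$ for which the following holds in the limit network, and w.h.p. at size $N$ for each sufficiently large $p$. Suppose $\|W-W_0\|\le\epsilon$. Let $D_1,\dots,D_n$ be pointwise real-linear multipliers, bounded by $2$ and within $\epsilon$ of $D$ in $L^2$. Then*
$$\|WD_1\cdots WD_n\|+\|W^TD_1\cdots W^TD_n\|\le C\theta^n .$$
*The constants do not depend on $p$.*

*Proof.* The case $g=0$ is immediate. Otherwise, fix $\rho\in(g\sqrt d,1)$ and put $M_j=(W_0D)^jW_0$. We establish two properties for each fixed $j$:

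1. $\|M_j\|\le C\rho^j$.
2. For each $\epsilon'>0$, we have $\|1_AM_j1_A\|\le\epsilon'$ whenever $|A|$ is below a threshold depending only on $g,j,\epsilon'$.

*Limit network.* We have $\zeta^TD\xi=0$, and (S2) gives $\|D\xi\|,\|D\zeta\|\le\sqrt d$. Expanding $M_j/g^{j+1}$ leaves $j+2$ products, in each of which every $\xi$ precedes every $\zeta^T$. Each has norm at most $d^{(j-1)/2}$, which proves property 1. Each also starts with $\xi$ or ends with $\zeta^T$. Gaussian fourth moments give $\|1_A\xi\|,\|1_A\zeta\|\le(3|A|)^{1/4}$, which proves property 2.

*Finite network.* Let $P$ project onto the span of $\phi(x^1),\dots,\phi(x^{p-1})$, and let $W'$ be an independent copy of $W_0$. By Gaussian conditioning, $\tilde W=W_0(I-P)+W'P$ is distributed as $W_0$ and is independent of $D$. With $\tilde M_j=(\tilde WD)^j\tilde W$, we have
$$M_j=\tilde M_j+\sum_{i=0}^jQ_i(D\tilde W)^{j-i},\qquad Q_i=(W_0D)^i(W_0-W')P .$$
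Let $\rho_p$ be the limit of $g\|\phi'(x^p)\|$ as $N\to\infty$, so that $\rho_p\to g\sqrt d$. By (B) and the preceding expansion, $\|\tilde M_j\|\le C(j+2)\rho_p^j$ w.h.p.

For deterministic Euclidean unit vectors $u,u'$, we have $u^T\tilde M_ju'\to0$ in probability, uniformly in $u,u',D$. Indeed, revealing the successive products with $\tilde W$ expresses $\tilde M_ju'$ as a combination of at most $j+1$ independent $\mathcal N(0,g^2I/N)$ vectors, with coefficients bounded w.h.p.

On $\{\|\tilde W\|\le3g\}$, this scalar is Lipschitz in $\tilde W$. Gaussian concentration bounds the probability of a fixed deviation on that set by $e^{-c'N}$, where $c'$ depends only on $g$, $j$ and the deviation. A union bound over small sets $A$, and over nets of unit vectors supported on them, proves property 2 for $\tilde M_j$.

In the limit, $(x^1,\dots,x^p)$ is a nondegenerate Gaussian vector. This follows inductively, since nondegeneracy makes the $\phi(x^l)$ linearly independent. Thus (A) applies uniformly to unit vectors $u$ in the range of $P$. No transposes occur in the program for $Q_iu$, so its limit is centered and jointly Gaussian with $x^p$. By (S2) and fourth moments, w.h.p.
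$$\|Q_i\|\le C\rho_p^i,\qquad \|1_AQ_i\|\le C|A|^{1/4}.$$
Both properties follow for $M_j$.

*Conclusion.* Consider a product of length $m$. Let $A$ be the set on which some $|D_i-D|$ exceeds $\sqrt\epsilon$, so that $|A|\le m\epsilon$. At a cost $O_m(\sqrt\epsilon)$, replace $W$ by $W_0$ and $D_i$ by $D+E_i$, where $E_i=1_A(D_i-D)$.

The terms containing at most one $E_i$ have total norm at most $Cm\rho^m$. Choose $m$ to make this less than $1/4$. Every other term contains a factor $1_AM_j1_A$. For small $\epsilon$, the whole product therefore has norm at most $1/2$. Splitting longer products into blocks proves the first bound, and taking adjoints proves the second. ∎

Differences of network trajectories near $x_\circ$ propagate by the products in Lemma 1. Fix $p$ large, and call $W$ *admissible* if $\|W-W_0\|\le\epsilon_0$ for a sufficiently small $\epsilon_0$. Then $x_\circ$ solves the fixed-point equation up to a small residual. Iterates starting near $x_\circ$ stay near it and converge geometrically to a locally unique fixed point. This includes the trajectory from zero, which is near $x_\circ$ after $p$ steps.

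The fixed point is linearly stable. Both $I-W\psi(x)$ and $I-W^T\psi(x)$ have inverses of norm at most $C$, given by Neumann series. In particular, $\|b\|+\|F\|_1\le C$.

Subtracting (1) for two admissible matrices gives, for every $V\ge1$,
$$\begin{aligned}\|x-\tilde x\|&\le C\|W-\tilde W\|,\\ \|b-\tilde b\|+\|y-\tilde y\|+\|F-\tilde F\|_1&\le CV\|W-\tilde W\|+C\|\tilde b\,1_{|\tilde b|>V}\|.\end{aligned} \tag{S3}$$
Here we split $(\psi(x)-\psi(\tilde x))\tilde b$ according to whether $|\tilde b|\le V$. If $\tilde x$ is near $x_\circ$ and $(\tilde x,\tilde b)$ solves (1) only approximately, we add $CV$ times the norms of the residuals.

## S3 Learning dynamics of single neurons

### S3.1 Tail bounds

A *path* is a sequence of steps $\eta_j\in\{\pm\eta,\pm i\eta\}$ of total length at most $T$. In the limit network, it defines admissible operators $W_{j+1}=W_j+\eta_jF(W_j)$ with states $x_j,r_j,b_j,y_j$. Put $\alpha_j=g\xi r_j$ and $\gamma_j=g\zeta y_j$.

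**Lemma 2.** *There are deterministic real-linear maps $K_{nj},L_{nj}$ of $\mathbb C$ such that*
$$x_n=h+\alpha_n+\sum_{j<n}K_{nj}y_j,\qquad b_n=v+\gamma_n+\sum_{j\le n}L_{nj}r_j. \tag{S4}$$
*They satisfy $|L_{nn}|\le C$. For $j<n$, they satisfy $|K_{nj}|+|L_{nj}|\le C\eta$ and $|K_{n+1,j}-K_{nj}|\le C\eta^2$. Moreover,*
$$\mathbb P(|b_n|>V)+\mathbb P(|x_{n+1}-x_n|>\eta V)\le Ce^{-cV^2}. \tag{S5}$$

*Proof.* We prove (S4) by induction, together with the bounds $|K_{nj}|\le A_1\eta$, $|L_{nn}|\le A_2$ and $|L_{nj}|\le A_3\eta$ for $j<n$. The constants are chosen in this order, and then $T$ is chosen with $A_3T\le1$.

Under these bounds, each $b_l$ is a Gaussian of bounded variance plus a term bounded by $A_2+1$. Regard (S4) as defining explicit functions of the $\alpha_j$ and $\gamma_j$. Their variations satisfy
$$|\delta x_l|\le|\delta\alpha_l|+C\eta\sum_{i<l}\big(|\delta\gamma_i|+(1+|b_i|)|\delta x_i|\big).$$
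By Jensen's inequality, every fixed moment of the Gronwall factor $\exp\big(C\eta\sum_{i<l}(1+|b_i|)\big)$ is bounded. Hence, for $l>j$,
$$\|\partial x_l/\partial\alpha_j\|\le C\eta,\qquad \|\partial y_l/\partial\gamma_j\|\le C\eta, \tag{S6}$$
with $C$ independent of $A_3$. The first bound uses only $b_i$ with $i<l$. On the diagonal, $\partial x_j/\partial\alpha_j=1$ and $\partial y_j/\partial\gamma_j=\psi(x_j)$.

Construct $x_n$ by iterating $x\mapsto h+W_n\phi(x)$ from $x_*$. All iterates stay within $CT$ of $x_*$. By (S1), they have the form $h+g\xi u+\sum_{j<n}K_jy_j$, with coefficient update
$$K_j\mapsto\eta_j\langle r_j,\phi(x)\rangle+g^2\sum_{l=j}^{n-1}\mathbb E\Big[\nabla\phi(x)\,K_l\,\frac{\partial y_l}{\partial\gamma_j}\Big]. \tag{S7}$$
In the maximum norm, the linear part of (S7) is bounded by $g^2d+CT\le(1+g^2d)/2$. The iterates $x$ converge in $L^2$, so the coefficients converge as well. Their limits obey the required bound with $A_1=2\beta$.

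Next construct $b_n$ by iterating $b\mapsto v+W_n^T\psi(x_n)b$ from $v$. The iterates have the form $v+g\zeta u+\sum_{j\le n}L_jr_j$, with update
$$L_j\mapsto1_{j<n}\,\eta_j\langle y_j,\psi(x_n)b\rangle+g^2\,\mathbb E\Big[b\,\nabla\psi(x_n)\frac{\partial x_n}{\partial\alpha_j}+\psi(x_n)\sum_{l=j}^nL_l\nabla\phi(x_l)\frac{\partial x_l}{\partial\alpha_j}\Big]. \tag{S8}$$
For $j=n$, this is a contraction with a source bounded by $C\|b\|$, which fixes $A_2$. For $j<n$, the source, including the term with $L_n$, is $O(\eta)$ by (S6). The remaining linear part is again bounded by $g^2d+CT$. This fixes $A_3$ and closes the induction.

Now subtract the fixed-point equations (S7) for $n+1$ and $n$. Since $\|x_{n+1}-x_n\|\le C\eta$, the difference solves the same contraction with an $O(\eta^2)$ source. Finally,
$$x_{n+1}-x_n=g\xi(r_{n+1}-r_n)+K_{n+1,n}y_n+\sum_{j<n}(K_{n+1,j}-K_{nj})y_j. \tag{S9}$$
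The right side has sub-Gaussian norm $O(\eta)$, which completes (S5). ∎

### S3.2 Continuous time

For real steps, all coefficients above may be taken to be real scalars. By (S3), (S5) and Gronwall's inequality, two Euler polygons with meshes at most $\eta$ differ in trace norm by at most
$$Ce^{CV}\big(V\eta+e^{-cV^2}\big). \tag{S10}$$
For $V=C\sqrt{\log1/\eta}$, this is $O(\eta^{1/2})$. The polygons therefore converge to a solution $W(t)$ of $\dot W=F(W)$ on $[-T,T]$. The states converge in $L^2$ with error $O(\eta^{1/3})$, and every fixed moment of the states is uniformly bounded.

Put $\alpha(t)=g\xi r(t)$ and $\gamma(t)=g\zeta y(t)$. These Gaussian processes are independent of $(h,v)$. Take subsequential weak-* limits $K$ and $L$ of the bounded step functions $(K_{n+1,j}-K_{nj})/\eta^2$ and $L_{nj}/\eta$, $j<n$. The states converge strongly, so (S4) and the summed form of (S9) give, for $t\ge0$,
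$$\begin{aligned}\frac{d}{dt}(x-\alpha)&=\mu(t)y+\int_0^tK(t,t')y(t')\,dt',\qquad x(0)=h+\alpha(0),\\ b&=v+\gamma+B(t)r+\int_0^tL(t,t')r(t')\,dt'.\end{aligned} \tag{S11}$$
These equations hold almost surely for almost every $t$. The diagonal cases of (S7) and (S8) identify
$$\mu=\frac{\|r\|^2}{1-g^2\|\phi'(x)\|^2}\ge c,\qquad B=\frac{g^2\,\mathbb E[b\,\phi''(x)]}{1-g^2\|\phi'(x)\|^2}.$$

### S3.3 Convergence of finite networks

At size $N$, the field $F$ is w.h.p. smooth and bounded on the admissible set. Its flow thus exists for $|t|\le T$.

Fix a real mesh $\eta$. By the iterations in Lemma 2, each Euler state $x_n,b_n$ is an $L^2$ limit of program variables, with the scalar products entering as deterministic constants. Choose program approximations of accuracy $\epsilon'$ and run them at size $N$, obtaining $\hat x_n,\hat b_n$. Put
$$\hat W_n=W_0+\sum_{j<n}\eta_j\,\big(\phi'(\hat x_j)\hat b_j\big)\otimes\phi(\hat x_j).$$
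Let $N\to\infty$ and then $\epsilon'\to0$. By (A), the $\hat x_n$ lie near $x_\circ$, the residuals in (1) vanish, and the tail term in (S3) is at most $Ce^{-cV^2}$. Hence (S10) also bounds the distance between $\hat W_n$ and the true flow at size $N$.

The SVs of $\hat W_n-W_0$ are continuous functions of finitely many scalar products, and these converge by (A). Letting $\eta\to0$ proves convergence in probability of the readout and of all SVs, uniformly in $|t|\le T$.

## S4 Upper bound on the singular values

**Lemma 3.** *Let $f$ be one of $x,r,b,y$ in the limit network. For every small $\delta$, there is a holomorphic $\mathcal H$-valued function on $\{|\operatorname{Re}t|<T/3,\ |\operatorname{Im}t|<\delta/2\}$ that is bounded by $C$ and differs from $f$ on the real segment by at most $Ce^{-c/\delta^2}$.*

*Proof.* Take $\eta=e^{-1/\delta^2}$. Take $V=C/\delta$ so that the tail term in (S3) is at most $\eta^2$. Write $\approx$ for equality up to $O(e^{-c/\delta^2})$ in $L^2$ or in trace norm. For variables bounded in $L^8$, interpolation extends $\approx$ to $L^4$.

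Consider paths consisting of real steps followed by at most $\delta/\eta+3$ arbitrary steps. By (S5), $\operatorname{Im}x$ has sub-Gaussian norm $O(\delta)$ along them. Thus $\mathbb P(|\operatorname{Im}x|>1/4)\approx0$.

*Difference quotients.* For a path $\Gamma$ and a further step $e$, put $f'=(f_{\Gamma e}-f_\Gamma)/e$. The quotient $x'$ has bounded sub-Gaussian norm, and $\|b'\|+\|y'\|\le CV$. Subtract (1) at the two endpoints, and apply Taylor's theorem on the event that both lie in the strip where $\phi$ is holomorphic. This gives
$$x'\approx Fr+Wr',\qquad r'\approx\psi(x)x',$$
$$b'\approx F^Ty+W^Ty',\qquad y'\approx\psi(x)b'-2r\psi(x)b\,x'.$$
The coefficients may be evaluated at either endpoint. Inverting $I-W\psi(x)$ and then $I-W^T\psi(x)$ shows that any two steps sharing an endpoint have the same quotients up to $\approx$. The same holds for $F'$. Consequently,
$$\eta^{-2}\,(W_{\Gamma ee'}-W_{\Gamma e'e})\approx0. \tag{S12}$$

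*Comparison of paths.* For a lattice point $t\in\eta\mathbb Z+i\eta\mathbb Z$ with $|\operatorname{Re}t|\le T/2$ and $|\operatorname{Im}t|\le\delta$, let $\Gamma(t)$ run horizontally and then vertically to $t$. For $e=\pm\eta$, put
$$E(t)=\|W_{\Gamma(t)e}-W_{\Gamma(t+e)}\|_1 .$$
On the real axis, the two paths agree or differ by one backtracking step, so $E\le CV\eta^2$. For a vertical step $e'$ away from the axis, (S3) and (S12) give
$$E(t+e')\le(1+CV\eta)E(t)+C\eta^2e^{-c/\delta^2}.$$
There are at most $\delta/\eta$ such steps, and $V\delta\le C$. Hence $E/\eta\approx0$.

By (S3), the four lattice difference quotients of $t\mapsto f_{\Gamma(t)}$ at any point now agree up to $\approx$. Interpolate this function affinely on half-squares. The interpolant is bounded, agrees with $f$ on the real axis up to $\approx$, and has $\bar\partial$-derivative $\approx0$. Subtracting the Cauchy transform of that derivative makes it holomorphic and changes it by $\approx0$. ∎

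Apply Bernstein's approximation theorem to the functions in Lemma 3. It gives polynomials $P_k$ of degree less than $k$ with
$$\sup_{|t|\le T/4}\|f-P_k\|\le C\delta^{-1}e^{-ck\delta}+Ce^{-c/\delta^2}.$$
For $\delta=k^{-1/3}$, the right side is at most $Ce^{-ck^{2/3}}$. Replacing $r$ by $P_k$ in $\Delta W=\int_0^ty\otimes r$ produces an operator of rank at most $k$. This proves the upper bound in (3) for $|t|\le T/4$.

Markov's inequalities, applied to $\sum_k(P_{k+1}-P_k)$, show that $f$ is smooth in $L^2$ and that
$$\|f^{(n)}(0)\|\le C\sum_k(Ck)^ne^{-ck^{2/3}}\le C^{n+1}(n!)^{3/2}. \tag{S13}$$
Interpolating finite differences against the uniform moment bounds shows that $f$ is smooth in every $L^p$ with $p<\infty$. We may therefore differentiate (1) repeatedly.

## S5 Expansion of nonlinear learning

### S5.1 First order

At $t=0$, the coefficient in (S8) stays zero throughout the iteration. Thus $b=v+g\zeta y$ is independent of $x_*$. This gives $\|y\|^2=d(1+g^2\|y\|^2)$, so $\|y\|^2=d\beta$. Also $z(0)=\mathbb E[v\phi(x_*)]=0$.

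By (2), $dz/dt=\kappa+O(t)$, and we may assume $dz/dt\ge\kappa/2$. Consider $dt/d\tau=\hat z-z(t)$. Its solution is monotone and satisfies
$$|t|\le|\hat z|\min(\tau,\,2/\kappa).$$
It remains in $|t|\le T/8$ for $\tau\le T/(8|\hat z|)$. It remains there forever if $|\hat z|\le z_0:=\kappa T/16$. Integrating the equation for $\hat z-z$ proves (a).

At size $N$, the effective time is also monotone. It differs from its limit by at most $(2/\kappa)\sup_t|z^N(t)-z(t)|$. Together with Section S3.3, this proves the convergence statement of the theorem.

Replacing $v$ by $-v$ reverses effective time. From now on we take $t>0$.

### S5.2 Higher orders

All derivatives in this subsection are taken at $t=0$, and $D=\phi'(x_*)$. We claim that for $n\ge1$,
$$\begin{aligned}x^{(n)}&\in\alpha^{(n)}+q\beta\,y^{(n-1)}+\operatorname{span}\{y^{(j)}:j<n-1\},\\ b^{(n)}&\in\gamma^{(n)}+\operatorname{span}\{r^{(j)}:j\le n\}.\end{aligned} \tag{S14}$$
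Assume this at lower orders. Differentiating (1) gives
$$x^{(n)}\in W_0\big(Dx^{(n)}+R\big)+q\,y^{(n-1)}+\operatorname{span}\{y^{(j)}:j<n-1\},$$
where $R$ is a function of $x,\dots,x^{(n-1)}$. In particular, $R$ does not involve $\gamma^{(n-1)}$.

Solve this equation by Neumann iteration. By (S1), the iterates have the form $g\xi u+\sum_{j<n}K_jy^{(j)}$. The coefficient update is affine and triangular. Its diagonal entries equal $g^2d<1$, because $\partial y^{(j)}/\partial\gamma^{(j)}=D$. The coefficients therefore converge, and the last one solves $K_{n-1}=q+g^2dK_{n-1}$. This proves the first line of (S14). The second follows by the same iteration with $W_0^T$, using $\partial r^{(j)}/\partial\alpha^{(j)}=D$.

View the derivatives as polynomials in $v$, with coefficients that depend on $h$ and the Gaussian fields. By (S14) and induction, $x^{(n)}$ and $r^{(n)}$ have degree at most $n$, and $y^{(n)}$ has degree at most $n+1$. Their leading terms obey the recursion generated by $\dot x=q\beta v\phi'(x)$. With $\mathcal L=\phi'\partial_x$, the leading terms of $r^{(n)}$ and $y^{(n)}$ are
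$$(q\beta v)^n\,\mathcal L^n\phi(x_*)\qquad\text{and}\qquad v\,(q\beta v)^n\,\mathcal L^n\phi'(x_*).$$

In the variable $u=\tanh x$, we have $\mathcal L=(1-u^2)^2\partial_u$. Hence $\mathcal L^n\phi$ and $\mathcal L^n\phi'$ are polynomials of degrees $3n+1$ and $3n+2$, with leading coefficients of modulus at least $n!$. The density of $\tanh x_*$ is bounded below on $[-1/2,1/2]$. The extremal property of Legendre polynomials then bounds both norms below by $c^{n+1}n!$.

The $L^2$ distance of $v^n$ from the polynomials of lower degree is $\sqrt{n!}$. Combining these facts with (S13) yields
$$c^{n+1}\sqrt{n!}\;\le\; a_n,\,a_n'\;\le\; C^{n+1}\sqrt{n!}. \tag{S15}$$

This also proves that the expansion diverges. Project the range of $d^{n+1}W/d\tau^{n+1}$ orthogonally to $y,\dots,y^{(n-1)}$. Only the term $\hat z^{n+1}y^{(n)}\otimes r$ survives. The Taylor coefficient of order $n+1$ therefore has norm at least $|\hat z|^{n+1}a_n'\sqrt q/(n+1)$.

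### S5.3 Singular values of the weight changes

The product $s_1\cdots s_k$ is the norm of the exterior power
$$\textstyle\bigwedge^k\Delta W=\dfrac1{k!}\displaystyle\int_{[0,t]^k}\big(y(t_1)\wedge\dots\wedge y(t_k)\big)\otimes\big(r(t_1)\wedge\dots\wedge r(t_k)\big)\,dt_1\cdots dt_k .$$
By divided differences,
$$r(t_1)\wedge\dots\wedge r(t_k)=\prod_{i<j}(t_j-t_i)\,\Big[\bigwedge_{n<k}\frac{r^{(n)}(0)}{n!}+O_k(t)\Big],$$
and likewise for $y$. The integral of the squared Vandermonde factor is $k!\,H_kt^{k^2}$, where $H_k$ is the determinant of the $k\times k$ Hilbert matrix. Thus
$$s_1\cdots s_k=H_k\,t^{k^2}\prod_{n<k}a_na_n'\;\big(1+O_k(t)\big).$$
Since $H_{k-1}/H_k=(2k-1)\binom{2k-2}{k-1}^2$, taking successive ratios gives (4). With (S15), this proves (b).

## S6 Lower bound on the singular values

Fix $t_1\in(0,T/8]$. By Section S4, the functions $\mu$ and $B$ are Lipschitz, and $\alpha$ and $\gamma$ have $C^1$ paths. Given $(h,v,\alpha,\gamma)$, the real system (S11) has a unique solution. The operator $\Delta W(t_1)$ has the kernel
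$$\mathcal K=\int_0^{t_1}y(t)\,\tilde r(t)\,dt,$$
where $y$ and $\tilde r$ belong to two neurons with independent data.

We continue this kernel to complex inputs, find many independent directions there, and bound the cost of returning to real inputs. In this section, $r=\tanh x$ and $y=b\operatorname{sech}^2x$ are used without a cutoff.

Let $V$ be large, and put
$$\ell=\log V,\qquad \delta=\ell^5/V^2,\qquad t_\circ=\ell^{-3}<t_1 .$$
Call $(v,\alpha,\gamma)$ *good* if $v\in[V,V+1]$ and $\|\alpha\|_{C^1}+\|\gamma\|_\infty\le C$. For a suitable $C$, good data have probability at least $e^{-CV^2}$.

Fix good data and a switching time $t_c\in[t_\circ/3,2t_\circ/3]$. Put $\epsilon=B(t_c)/v=O(1/V)$. All estimates below are uniform in these choices as $V\to\infty$.

### S6.1 A coordinate for fast neurons

Let $X$ be the real inverse of $\Phi(x)=x/2+\sinh(2x)/4$, so that $X'=\operatorname{sech}^2X$. The critical values of $\Phi$ are the odd multiples of $u_*=i\pi/4$.

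The function $\Phi$ has no finite asymptotic value. If it stayed bounded along a curve to infinity, then, after a change of sign, $\operatorname{Re}x\to\infty$ and $e^{2x}/x\to-4$. This would keep $2x-\log x$ bounded, which is impossible. By monodromy, $X$ extends holomorphically to each region
$$\mathcal U_j=\{|\operatorname{Im}u|<\pi/4+j|\operatorname{Re}u|\},\qquad j=1,2 .$$
Local inversion at $x=i\pi/2$ and at infinity gives, in $\mathcal U_2$,
$$\begin{aligned}\tanh X(u)&\sim i\,\big(3i(u-u_*)\big)^{-1/3}&&(u\to u_*),\\ X(u)&=\tfrac12\log(8u)+o(1)&&(\operatorname{Re}u\to\infty).\end{aligned} \tag{S16}$$
Let $\lambda(u)=\min|u\pm u_*|$. By symmetry and compactness,
$$|\cosh^2X|\asymp\lambda^{2/3}+\lambda,\qquad |\tanh X|\le C(1+\lambda^{-1/3}). \tag{S17}$$

To absorb the term $B(t)r$ in (S11), define on $\mathcal U_2\cap\{\lambda>\delta/10\}$
$$\Psi(u)=u-\frac\epsilon2\cosh^2X(u)+\int_0^u\frac{\epsilon^2\tanh^2X}{1+\epsilon\tanh X}\,du' .$$
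On this domain, $\epsilon\tanh X=o(1)$ and $\Psi'=1/(1+\epsilon\tanh X)$. By (S17) and $\epsilon^2=o(\delta)$, we also have $\Psi(u)=u+o(\lambda)$.

Rouché's theorem on discs of radius $c\lambda$ gives a holomorphic inverse $\Psi^{-1}(u)=u+o(\lambda)$ on $\mathcal U_1\cap\{\lambda>\delta/5\}$. There, $X_\epsilon=X\circ\Psi^{-1}$ is real on the real axis, obeys (S17), and obeys (S16) as $V\to\infty$. It satisfies
$$X_\epsilon'=\operatorname{sech}^2X_\epsilon\,(1+\epsilon\tanh X_\epsilon).$$

### S6.2 The switch

Substituting $x=X_\epsilon(u)$ turns (S11) into $\dot u=v\mu+\mathcal R$, where
$$\mathcal R=\frac{\mu\big(\gamma+(B-B(t_c))\,r+\int_0^tLr\big)+\cosh^2x\,\big(\dot\alpha+\int_0^tKy\big)}{1+\epsilon r}.$$
We solve this on $[0,t_\circ]$ with $u(t_c)=w$, for $w$ in the disc $\mathbb D=\{|w|<\pi/4-\delta\}$. The input is then recovered as $h(w)=x(0)-\alpha(0)$. Write
$$u=w+\vartheta+p,\qquad \vartheta(t)=v\int_{t_c}^t\mu,\qquad p(t_c)=0,$$
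and use the norm $[p]=\operatorname{ess\,sup}|\dot p|/(1+|\vartheta|)$. Put
$$\Lambda=\delta+(\operatorname{Re}w)^2+|\operatorname{Re}w+\vartheta| .$$

If $[p]\le\ell^2$, then
$$|p|\le C\ell^2|\vartheta|(1+|\vartheta|)/V=o(\Lambda). \tag{S18}$$
For $|\vartheta|\ge2$, the last step uses $|\vartheta|\le CV\ell^{-3}$. For $|\vartheta|\le2$, it uses $|\vartheta|\le C\sqrt\Lambda$ and $\ell^2/V=\sqrt{\delta/\ell}$.

Since $w\in\mathbb D$, we have $\pi/4+|\operatorname{Re}w+\vartheta|-|\operatorname{Im}w|\ge\Lambda/2$. Together with (S18), this places $u$ in $\mathcal U_1$ with $\lambda(u)>\Lambda/5$. Then (S17) gives
$$\int_0^{t_\circ}|r|\le C,\qquad |B-B(t_c)|\,|r|\le C,\qquad |b-v|\le C\delta^{-1/3}=o(V),$$
$$\int_0^{t_\circ}|y|\le C\ell,\qquad |\cosh^2x|\le C(1+|\vartheta|).$$

Thus the holomorphic map $p\mapsto\int_{t_c}^t\mathcal R$ sends the ball of radius $\ell^2$ into the ball of radius $C\ell$. By Cauchy's estimate, it is a contraction on the ball of radius $\ell^2/2$. Its fixed point is holomorphic in $w$ and real for real $w$. Moreover, $|h(w)|\le C\ell$.

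### S6.3 After the switch

By (S16), $\operatorname{Re}x(t_\circ)=\ell/2-O(\log\ell)$ and $\operatorname{Im}x(t_\circ)=o(1)$. We also have $\int_0^{t_\circ}|\operatorname{Im}y|\le C$. On $|\vartheta|\le2$, this follows from (S17). On $|\vartheta|\ge2$, it follows from $b=v+O(1)$ and
$$|\operatorname{Im}\operatorname{sech}^2x|\le C|\operatorname{Im}u|/\vartheta^2\le C(\vartheta^{-2}+\ell^2/V).$$

Continue (S11) for as long as $\operatorname{Re}x>0.45\,\ell$ and $|\operatorname{Im}x|<1/2$. In this region, $y=v\operatorname{sech}^2x+o(1)$. The argument of $\operatorname{sech}^2x$ has modulus below $1$ and sign opposite to that of $\operatorname{Im}x$. Therefore
$$\frac d{dt}|\operatorname{Im}x|\le-c|\operatorname{Im}y|+C+C\int_{t_\circ}^t|\operatorname{Im}y|,\qquad \frac d{dt}\operatorname{Re}x\ge c|y|-C\ell-C\int_{t_\circ}^t|y| .$$
For small $T$, integrating the first inequality gives $|\operatorname{Im}x|\le CT+o(1)<1/4$.

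Integrate the second inequality up to the last time before $t$ at which $\operatorname{Re}x\le\ell$. After that time, $|y|\le1$. This gives $\int_{t_\circ}^t|y|\le C\ell$. Near $\operatorname{Re}x=0.45\,\ell$ we have $|y|\asymp V^{0.1}$, so $\operatorname{Re}x$ is increasing there.

The solution therefore stays in the region up to $t_1$. It is holomorphic in $w\in\mathbb D$, and
$$|r-1|\le CV^{-0.9}\qquad\text{on }[t_\circ,t_1]. \tag{S19}$$

### S6.4 Localized responses

Let $w_*=i(\pi/4-2\delta)$. Rescale time by $\nu=V\mu(0)t/\delta$, and let $\nu_c$ correspond to $t_c$. We claim that at $w_*$, with errors $o(1)$ in $L^2(\mathbb R,d\nu)$,
$$\begin{aligned}(3\delta)^{4/3}\,\partial_wr&=\big(2+i(\nu-\nu_c)\big)^{-4/3}+o(1),\\ \frac i{2v}(3\delta)^{5/3}\,\partial_wy&=\big(2+i(\nu-\nu_c)\big)^{-5/3}+o(1).\end{aligned} \tag{S20}$$
The left sides are extended by zero outside $0\le t\le t_1$.

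On $[0,t_\circ]$, we have $\partial_wr=\operatorname{sech}^4x\,(1+\epsilon r)(1+\partial_wp)$. The term without $\partial_wp$ gives the stated limit, by (S16), (S17) and dominated convergence. Cauchy's estimate gives $[\partial_wp]\le\ell^2/\delta$, so
$$|\operatorname{sech}^4x\;\partial_wp|\le C\ell^2(1+\Lambda^{-1/3})/(\delta V).$$
After scaling, this term has norm $O(\ell^2\delta^{-1/6}V^{-1/2})=o(1)$. By (S19) and Cauchy's estimate, the interval $[t_\circ,t_1]$ contributes $O(\delta^{-1/6}V^{-0.4})=o(1)$. This proves the first line of (S20).

For the second line, write $\partial_wy=-2br\,\partial_wr+\operatorname{sech}^2x\,\partial_wb$. We have $b/v\to1$ uniformly. The factor $(3\delta)^{1/3}r$ is bounded and converges locally to $i(2+i(\nu-\nu_c))^{-1/3}$. Hence the first term has the stated limit. Since $|\partial_wb|\le C\delta^{-4/3}$, the second term contributes $O(\delta^{-1/3}/V)=o(1)$.

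Now choose $2k$ switching times, separated in $\nu$ by a large fixed constant. There is room for
$$k\asymp Vt_\circ/\delta=V^3/\ell^8 . \tag{S21}$$
Fix good data for each of the two neurons in $\mathcal K$. Let $\mathcal K_{ij}(w,w')$ be the kernel when they use switching times $i$ and $j$. It is holomorphic on $\mathbb D^2$ and bounded by $V^C$. Define
$$M_{ij}=\partial_w\partial_{w'}\mathcal K_{ij}(w_*,\bar w_*).$$

The profiles in (S20) satisfy
$$\int_{\mathbb R}(2+i\nu)^{-5/3}(2-i\nu)^{-4/3}\,d\nu>0$$
by Plancherel's theorem, since both are Fourier transforms of positive functions on $(0,\infty)$. Scalar products of profiles with different centers decay at least like the distance to the power $-4/3$, which is summable. Each family of profiles therefore defines a bounded map $\mathbb C^{2k}\to L^2$. For large spacing, their cross Gram matrix has all SVs at least $c$.

By (S20), the two actual maps differ from these by $o(\sqrt k)$ in Hilbert–Schmidt norm. Each difference is thus a map of rank at most $k/2$ plus a map of norm $o(1)$. Undoing the scaling gives
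$$s_k(M)\ge c\,\delta^{-2}\ge1. \tag{S22}$$

### S6.5 Return to real inputs

Let $m=\lceil V^2\rceil$, and fix a small $a>0$. On polynomials $P=\sum_jP_jw^j$ of degree at most $2m$, consider the functional
$$P\mapsto\sum_{j\le m}jP_jw_*^{j-1}.$$
Expansion in Legendre polynomials represents it as $\int_{-a}^aJP$, with $\|J\|_{L^2}\le C^ma^{-m-1}$.

If $f$ is holomorphic and bounded by $1$ on $\mathbb D$, its Taylor series gives
$$\Big|f'(w_*)-\int_{-a}^aJf\Big|\le C\delta^{-2}e^{-c\delta m}+(Ca)^m .$$
For small $a$, this is below every power of $1/V$, because $\delta m\ge\ell^5$. Apply the estimate in both variables. The matrix
$$\tilde M_{ij}=\int_{-a}^a\!\int_{-a}^aJ(w)\,\overline{J(w')}\,\mathcal K_{ij}(w,w')\,dw\,dw'$$
satisfies $\|\tilde M-M\|=o(1)$. By (S22), $s_k(\tilde M)\ge1/2$.

Write $s_k=s_k(\Delta W(t_1))$. The trace norm of $\Delta W(t_1)$ is bounded, so $\mathcal K$ is within $C\sqrt{s_k}$ in $L^2$ of a kernel of rank less than $k$. Good data have probability at least $e^{-CV^2}$. The input $h$ is independent of these data and has density at least $e^{-CV^2}$ on $[-V,V]$. By Fubini's theorem, we can choose good data for both neurons so that the approximation error in $L^2([-V,V]^2,dh\,dh')$ is at most $e^{CV^2}\sqrt{s_k}$.

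For real solutions of (S11), Gronwall's inequality shows that $h\mapsto x(t_c)$ is $e^{CV}$-Lipschitz. Since $x(t_c)=X_\epsilon(w)$, each map $w\mapsto h(w)$ is injective on $[-a,a]$, with $|h'|\ge e^{-CV}$. Its values lie in $[-V,V]$.

Changing variables now shows that $\tilde M$ is within $e^{CV^2}\sqrt{s_k}$ of a matrix of rank less than $k$. Since $s_k(\tilde M)\ge1/2$, we obtain
$$s_k\ge e^{-CV^2}.$$
For each large $k$, (S21) allows the choice $V^2\asymp k^{2/3}(\log k)^{16/3}$. This proves the lower bound in (3) and completes the proof of the theorem. ∎
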